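# Supervised Clustering without a Version Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Awasthi and Zadeh showed that $k$ clusters drawn from a finite concept class $C$ can be recovered with at most $k\log|C|$ split and merge requests from a teacher. The known proofs search a space of up to $|C|^k$ candidate clusterings. We give a short proof that does without this space. Individual concepts vote, the total weight of the voters never grows, and each request doubles the weight of a target cluster. The resulting algorithm does not need to know $k$, and its running time is polynomial in $|C|$ and the number of points. We also shorten the proof of the same authors' theorem on strict threshold separation.

## 1 Introduction

A dataset can usually be clustered in several sensible ways, and only the user knows which one is wanted. Someone sorting photographs may want them grouped by place, by occasion or by subject. Such a user will not label every picture, but can easily point to an album that mixes two things, or to two albums that belong together. Balcan and Blum [BB08] formalized this feedback as split and merge requests from a teacher. They showed that $O(k^3\log|C|)$ requests suffice when each of the $k$ target clusters belongs to a finite concept class $C$.

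The main result of Awasthi and Zadeh [AZ10, Theorem 2.1] improves the bound to $k\log|C|$. Their algorithm maintains the *version space*, the set of all $k$-clusterings that agree with the feedback so far. It builds a proposal by repeatedly extracting a largest set of points that at least half of these clusterings keep together, so that any request halves the version space. Emamjomeh-Zadeh and Kempe [EK17] later derived an $O(k\log|C|)$ bound from binary search in graphs. They define a weighted directed graph on clusterings in which feedback follows shortest paths to the target, and they too shrink a set of candidate clusterings. These are the two proofs we know of.

### 1.1 Contributions

We prove the bound $k\log|C|$, in the same model and with the same constant, by a simpler algorithm that keeps one integer per concept (Theorem 2.1). The key observation is that a single target cluster can already tell whether a set it meets should be kept together: the answer is yes exactly when it contains the set. There is therefore no reason to assemble concepts into candidate clusterings.

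The argument of [AZ10] is itself brief, so the saving is in what has to be constructed and reasoned about. We do not form or count a version space, of which finding even one member is an exact cover problem. We need no largest sets, no maximality argument and no auxiliary graph, and one update rule serves both kinds of request. The simpler proof also gives more: the bound sharpens to $k\log(|C|/k)$, the number $k$ may be unknown, and a round takes $O(m^2|C|)$ operations on $m$ points. In Section 3 we replace the chain of transformations that proves [AZ10, Theorem 6.1] by a single intermediate distance function.

Several ingredients are borrowed. Choosing the proposal greedily so that every possible request contradicts a majority is the idea of [AZ10], and halving proposals appear again in [EK17]. We claim no novelty for this idea or for its bottom-up form. Doubling some weights and zeroing others comes from Littlestone's Winnow [Lit88]. Voters that may abstain, and the analysis in which weight moves only among those who voted, come from the work on *specialists* by Blum [Blu97] and by Freund, Schapire, Singer and Warmuth [FSSW97]. The step we believe to be new is to use individual concepts as specialists for split and merge requests. The proofs of our two theorems use no outside results.

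## 2 The model

We use the model of [BB08, AZ10]. There is a set $S$ of $m$ points and a finite class $C$ of concepts, each regarded as a subset of $S$. The target is an unknown partition of $S$ into nonempty clusters $c_1,\dots,c_k\in C$. A nonempty set $u\subseteq S$ is *pure* if it lies inside one target cluster, and *mixed* otherwise. A round of interaction has two steps.

1. The algorithm proposes a partition of $S$. Its clusters may be arbitrary sets, and there may be any number of them.
2. If the proposal is wrong, the teacher makes one request. This is either $split(h)$, for a proposed cluster $h$ that is mixed, or $merge(h,h')$, for two proposed clusters whose union is pure.

Thus a request *names* one set, $h$ or $h\cup h'$, and reveals whether it is pure. The teacher may choose adversarially among the valid requests. The target is the only partition that admits no request. Logarithms are to base 2.

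### 2.1 A generic algorithm for any finite concept class

A concept $c$ *votes* on a nonempty set $u$ as follows. It abstains if it is disjoint from $u$, votes "pure" if it contains $u$, and votes "mixed" otherwise. Each concept has a weight, initially 1. We call $u$ *accepted* if the weight voting "pure" is at least the weight voting "mixed". In each round the algorithm does the following.

1. Start from singletons. While some two clusters have an accepted union, join them. Propose the result.
2. If the teacher makes a request, look at the votes on the set it names. Double the weight of each concept that voted correctly, and set to zero the weight of each concept that voted wrongly.

**Theorem 2.1.** *For every finite concept class $C$, the algorithm finds the target clustering after at most $k\log|C|$ requests.*

*Proof.* Nobody votes "mixed" on a singleton, so by step 1 every proposed cluster is accepted and no union of two is. Hence on any set the teacher names, the wrong voters weigh at least as much as the correct ones. The total weight therefore never rises above its initial value $|C|$.

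Since the target clusters partition $S$, at least one of them votes on the named set, and none votes wrongly. So each request doubles the weight of some target cluster and lowers the weight of none. Each of these $k$ weights starts at 1 and stays at most $|C|$, so it is doubled at most $\log|C|$ times. $\square$

The same argument gives a little more.

**Corollary 2.2.** *Without knowing $k$, the algorithm receives at most $k\log(|C|/k)$ requests. Each round takes $O(m^2|C|)$ arithmetic operations.*

*Proof.* After $q$ requests the $k$ target weights have product at least $2^q$ and sum at most $|C|$. The inequality of arithmetic and geometric means gives $2^q\le(|C|/k)^k$.

For the running time, store with each cluster the vote of every concept on it. A concept votes "pure" on a union if it does so on both parts, abstains if it abstains on both, and votes "mixed" otherwise. Testing a pair therefore takes $O(|C|)$ operations. Fewer than $2m$ clusters are formed in step 1, and the weights are fixed during that step, so each of the $O(m^2)$ pairs needs at most one test. $\square$

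For $k\ge2$ we have $k\log(|C|/k)+1\le k\log|C|$, so the bound of Theorem 2.1 holds even if the final, correct proposal is counted as a query. For $k=1$, an algorithm that is given $k$, as in [AZ10], has nothing to ask.

Both extensions noted in [AZ10] carry over. If $C$ has VC-dimension $d$, then by Sauer's lemma [Sau72] it defines at most $(m+1)^d$ distinct subsets of $S$. Keeping one concept for each gives at most $kd\log(m+1)$ requests. In the *dynamic model*, the target partitions a larger space, each round presents a fresh set of its points, and the teacher may stay silent. Our weights are attached to concepts and change only on requests, so the proof applies unchanged.

### 2.2 The original algorithm

The same accounting covers the particular algorithm of [AZ10]. Take as voters the at most $|C|^k$ candidate clusterings. Each votes "pure" on the subsets of its clusters and "mixed" on all other sets. Nobody abstains, so the voters of nonzero weight all have the same weight, and they form the version space.

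The algorithm of [AZ10] chooses $h_1,h_2,\dots$ in turn, each a largest accepted set of unassigned points. For $i<j$, the larger set $h_i\cup h_j$ was available when $h_i$ was chosen, so it is not accepted. As before, the total weight never grows. The target clustering doubles its weight at every request, so $q$ requests force $2^q\le|C|^k$. With these voters the argument is the halving proof of [AZ10]. Allowing voters to abstain is what lets us replace them by single concepts.

## 3 Properties of the data

Awasthi and Zadeh also show that a family of clustering functions, which includes Single-Linkage, recovers any well-separated target. A distance function $d$ assigns a positive length to each *edge*, that is, to each unordered pair of distinct points. Given a $k$-partition $\Gamma$, an edge is *inner* if its ends lie in one cluster of $\Gamma$, and *outer* otherwise. We say $d$ has *strict threshold separation* for $\Gamma$ if, for some $t$, the inner edges are exactly those of length at most $t$.

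Let $F(d,k)$ be a function returning a $k$-partition of $S$. We use three properties [JS71, Kle03, ZBD09].

1. **Consistency.** Shortening inner edges of $F(d,k)$ and lengthening its outer edges does not change the output.
2. **Order-Consistency.** For fixed $k$, the output depends only on the order of the edge lengths.
3. **$k$-Richness.** Every $k$-partition equals $F(d,k)$ for some $d$.

The proof below adapts the scaling argument behind Kleinberg's impossibility theorem [Kle03].

**Theorem 3.1** ([AZ10, Theorem 6.1]). *If $F$ has these three properties and $d$ has strict threshold separation for a $k$-partition $\Gamma$, then $F(d,k)=\Gamma$.*

*Proof.* By $k$-Richness, $F(d_0,k)=\Gamma$ for some $d_0$. Let $d'$ equal $\varepsilon d$ on inner edges and $\varepsilon d+M$ on outer edges. For $\varepsilon>0$ small and $M>0$ large, $d'$ is below $d_0$ on inner edges and above $d_0$ on outer edges, so $F(d',k)=\Gamma$ by Consistency. Also, $d'$ is obtained from $d$ by applying the strictly increasing map $s\mapsto\varepsilon s+M\cdot\mathbf 1[s>t]$. Hence $F(d,k)=F(d',k)$ by Order-Consistency. $\square$

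## 4 Conclusions and open problems

The bound $k\log|C|$ can be read directly: there are $k$ target clusters, and each can double its weight only $\log|C|$ times. We leave two questions.

1. Our running time is polynomial in $|C|$. Under cryptographic assumptions it cannot be made polynomial in $\log|C|$ for all classes [LR15]. For which classes can the votes be counted without listing the concepts?
2. In the $\eta$ noise model of [AZ10], a merge request may name a mixed set, and our update would then zero a target cluster. Is there a voting rule that gives a generic bound in that model?
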